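# A Short Proof for Copula Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of copula multi-label learning (Liu, 2019) rests on one theorem, a first-order expansion of a copula-weighted mean of the labels. We derive the expansion from one ratio identity and one application of the mean value theorem, under weaker assumptions than the original ones. The key is that everything estimated in the weights forms a single finite-dimensional vector. The proof also shows that the published statement needs a correction. Its formula holds exactly as printed for the population version of the estimator, but for the sample version it omits a term that is never negligible. We prove the expansion for both versions, and deduce consistency, asymptotic normality and a vanishing mean squared error. Examples show that exact unbiasedness and the published error bounds are false.

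## 1 Introduction

In multi-label learning, one instance may carry several labels at once: a song can be both Calm and Sad. Labels depend on each other and on the features, and a copula describes this dependence separately from the marginal distributions. Liu [1] fits a parametric copula and predicts each label by a weighted mean of the training labels.

The main theorem of that paper [1, Theorem 3] expands the error of this mean up to $o_p(n^{-1/2})$. Its derivation treats three Taylor terms separately for a single feature, extends the calculation to a numerator and to a denominator, and then combines the two expansions. The following observation shortens this route.

**Observation.** The estimated distribution function of a label is affine in one number, the frequency of zeros. At a fixed query point, the weights are therefore smooth functions of one finite-dimensional vector, and there is only one remainder to bound. If the labels are centered at the target value, the denominator only has to converge.

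**Contributions.** Firstly, we give a short proof of the expansion (Theorem 2). The whole argument is in §A and §B of the Supplementary Material. Its summands are i.i.d., so asymptotic normality is immediate.

Secondly, we determine what is true of the printed statement. **For the sample estimator, [1, Theorem 3] is false as printed, so what we prove for that estimator is its corrected form.** For instance, if the copula density is identically 1, the estimator is a sample mean, while the printed formula says that its error is $o_p(n^{-1/2})$. Theorem 3 identifies the missing term and proves the printed formula, unchanged, for the population version of the estimator. Neither expansion needs an extra hypothesis.

§2 fixes notation, and §3 describes the model and the estimators. §4 states the results, §5 gives examples, and §6 concludes.

**Related Work.** The closest earlier work is that of Noh, El Ghouch and Bouezmarni [2], who introduce this type of regression estimator and prove an i.i.d. representation under assumptions of the same form as those of [1]. Gao, Liu and Zhang [3] extend it to semi-supervised data. Both papers estimate the response margin by an empirical distribution function, which is an infinite-dimensional nuisance parameter. Nagler and Vatter [4] view copula-weighted means as roots of estimating equations and analyze them under Donsker conditions. Our centering identity is that viewpoint, but our proof needs no empirical process theory. Linearizing a statistic in an estimated finite-dimensional parameter is classical; see Randles [5] and Newey and McFadden [6, §6]. Lemma 1 is an instance of this method, and we prove it in full. Smoothing a discrete variable with uniform noise is also standard [7]. Our contribution is the reduction of [1] to this elementary setting, together with the corrections.

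## 2 Preliminaries

A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, and $I(\cdot)$ an indicator. We write $A_n=o_p(a_n)$ if $A_n/a_n\to0$ in probability, and $A_n=O_p(a_n)$ if $A_n/a_n$ is bounded in probability. For a random variable $y$ with i.i.d. copies $y^{(1)},\dots,y^{(n)}$, put
$$Pg=E\,g(y),\qquad P_ng=\frac1n\sum_{i=1}^n g(y^{(i)}).$$
If $g$ depends on the sample, $P$ integrates over $y$ only. By Chebyshev's inequality, a mean of $n$ centered, square-integrable i.i.d. vectors is $O_p(n^{-1/2})$.

## 3 Copula Multi-label Learning

The results of [1] concern one label and one query point $x\in\mathbb R^p$ at a time. We fix both and drop the label index.

### 3.1 Constructing the Continuous Distribution

Let $z\in\{0,1\}$ be the label and let $\rho=\Pr(z=0)$. Its continuous version $y$ is uniform on $[z-\frac12,z+\frac12]$ given $z$. For $r\in[0,1]$ and $y\in[-\frac12,\frac32]$, define
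$$G_r(y)=\max(y-\tfrac12,0)+r\,\tau(y),\qquad \tau(y)=1-|y-\tfrac12|.$$
The cumulative distribution function (CDF) of $y$ is $\mathfrak F=G_\rho$.

### 3.2 Copula Modeling

Let $F(x)=(F_1(x_1),\dots,F_p(x_p))$ collect the CDFs of the features. The copula density of $y$ and the features is $c(v,u;\theta^*)$, where $v\in[0,1]$, $u\in[0,1]^p$, and $\theta^*$ lies in an open parameter set $\Theta\subseteq\mathbb R^d$. Write $c_1=\partial c/\partial v$. We gather all unknown quantities in one vector:
$$\eta=(r,u,\theta),\qquad w_\eta(y)=c(G_r(y),u;\theta),\qquad \eta^*=(\rho,F(x),\theta^*).$$
Let $w$ and $\nabla w$ denote $w_\eta$ and its $\eta$-gradient at $\eta^*$. Since $\mathfrak F(y)$ is uniform, the copula density of the features is $c_x(u;\theta)=Pw_{(\rho,u,\theta)}$. Put $\vartheta(u;\theta)=P(y\,w_{(\rho,u,\theta)})$.

The target is the conditional mean of $y$ at $x$:
$$\Xi=\frac{P(yw)}{\gamma},\qquad \gamma=Pw=c_x(F(x);\theta^*).$$
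As in [1], this definition presupposes $\gamma>0$. The centered label $e(y)=y-\Xi$ satisfies $|e|\le2$ and $P(ew)=0$.

### 3.3 Estimators

Given $n$ i.i.d. samples, let $\widehat\rho=\frac1n\sum_i I(z^{(i)}=0)$. (The indicator is printed as $I(y^{(i)}=0)$ in [1]; it must refer to the binary label, because $y$ is continuous.) The label CDF estimator of [1] is exactly $\widehat{\mathfrak F}=G_{\widehat\rho}$. Let $\widehat F(x)\in[0,1]^p$ and $\widehat\theta\in\Theta$ estimate $F(x)$ and $\theta^*$, and put
$$\widehat\eta=(\widehat\rho,\widehat F(x),\widehat\theta),\qquad \widehat w=w_{\widehat\eta}.$$
The *sample estimator* [1, §4.1] is
$$\widehat\Xi=P_n(y\widehat w)\quad\text{if }p=1,\qquad\qquad \widehat\Xi=\frac{P_n(y\widehat w)}{P_n\widehat w}\quad\text{if }p>1.$$
In [1, §3.2] the estimator is first written as an expectation. Taking that expectation under the true law of $y$, with plug-in copula densities, gives the *population version*
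$$\widetilde\Xi=\frac{P(y\widehat w)}{c_x(\widehat F(x);\widehat\theta)}.$$
We set a ratio to $\frac12$ if its denominator vanishes, and set $c$ to $0$ at any boundary point where it is undefined.

The assumptions of [1] are as follows.

**Assumption A.** *For each $a\le p$, $\ \widehat F_a(x_a)=\frac1n\sum_i I(x_a^{(i)}\le x_a)+o_p(n^{-1/2})$.*

**Assumption B.** *$\widehat\theta-\theta^*=\frac1n\sum_i\psi_i+o_p(n^{-1/2})$, where $\psi_i$ is a fixed, centered, square-integrable function of the $i$-th sample.*

**Assumption C.** *The first partial derivatives of $c$ in $(v,u,\theta)$ are continuous.*

Continuity is understood on $[0,1]^{p+1}\times\Theta$, since the proof in [1] uses it uniformly in $v$. The moment conditions C(ii)–(iv) of [1] then hold automatically. Proposition 3 shows that continuity on the open cube would not suffice. For the expansions we need only the following weaker condition.

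**Assumption C′.** *$Pw^2<\infty$. There are $\delta>0$ and a function $L$ with $PL<\infty$ such that, for every $y\in(-\frac12,\frac32)$, the map $\eta\mapsto w_\eta(y)$ is defined and continuously differentiable on the convex set*
$$\mathcal N=\{\eta\in[0,1]^{p+1}\times\mathbb R^d:\ \|\eta-\eta^*\|\le\delta\},$$
*with $\|\nabla w_\eta(y)\|\le L(y)$ there.*

By the chain rule and compactness, C implies C′ with a constant $L$.

Define the centered, square-integrable i.i.d. vectors
$$\zeta_i=\Big(\big(I(x_a^{(i)}\le x_a)-F_a(x_a)\big)_{a\le p},\ \psi_i\Big),\qquad \xi_i=\big(I(z^{(i)}=0)-\rho,\ \zeta_i\big),$$
and let $\bar\zeta$ and $\bar\xi$ be their sample means. Assumptions A and B say that
$$\widehat\eta-\eta^*=\bar\xi+o_p(n^{-1/2})=O_p(n^{-1/2}).\tag{1}$$

## 4 Main Results

Assumptions A, B and C′ are in force throughout this section. All proofs are in the Supplementary Material below.

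### 4.1 Expansion, Bias and Consistency

**Lemma 1.** *Let $g$ be bounded and measurable, let $Q$ be either $P_n$ or $P$, and let $\eta_n\in[0,1]^{p+1}\times\Theta$ be random with $\eta_n-\eta^*=O_p(n^{-1/2})$. Then*
$$Q(g\,w_{\eta_n})=Q(gw)+(\eta_n-\eta^*)'P(g\nabla w)+o_p(n^{-1/2}).$$

The choice $g(y)=y$ settles the case of one feature.

**Theorem 1.** *If $p=1$, then $\widehat\Xi-\Xi=\frac1n\sum_i\phi_i+o_p(n^{-1/2})$, where*
$$\phi_i=y^{(i)}w(y^{(i)})-\Xi+\xi_i'P(y\nabla w).$$

The choice $g=e$ gives the main theorem.

**Theorem 2.** *If $p>1$, then $\widehat\Xi-\Xi=\frac1n\sum_i\phi_i+o_p(n^{-1/2})$, where*
$$\phi_i=\frac{e(y^{(i)})\,w(y^{(i)})+\xi_i'P(e\nabla w)}{\gamma}.$$

Let $MSE=E(\widehat\Xi-\Xi)^2$. In statements about the bias or the MSE with $p=1$, we assume $\widehat w\le c_{max}<\infty$, as in [1, Theorem 6].

**Corollary 1.** *For every $p$, the estimator $\widehat\Xi$ is consistent, and its bias and MSE tend to $0$.*

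We now turn to the printed statement. Theorem 3 of [1] asserts that $\widehat\Xi-\Xi=T_n+o_p(n^{-1/2})$, where
$$T_n=\frac1n\sum_{i=1}^n\frac{\Psi_i-\Xi\,\mathfrak W_i}{\gamma},\qquad \mathfrak W_i=\zeta_i'\nabla c_x,$$
$$\Psi_i=y^{(i)}\big(\widehat{\mathfrak F}(y^{(i)})-\mathfrak F(y^{(i)})\big)\,c_1\big(\mathfrak F(y^{(i)}),F(x);\theta^*\big)+\zeta_i'\nabla\vartheta.$$
Here $\nabla c_x$ and $\nabla\vartheta$ are the gradients in $(u,\theta)$ at $(F(x),\theta^*)$. Put
$$\kappa=P(\partial_r w),\qquad D(y)=e(y)w(y)-\Xi\,\kappa\,\big(I(y\le\tfrac12)-\rho\big).$$

**Theorem 3.** *Let $p>1$.*

*(i) The printed formula holds for the population version: $\widetilde\Xi-\Xi=T_n+o_p(n^{-1/2})$.*

*(ii) For the sample estimator, $\widehat\Xi-\Xi=T_n+\gamma^{-1}P_nD+o_p(n^{-1/2})$.*

*(iii) Under Assumption C, the term $P_nD$ is never $o_p(n^{-1/2})$.*

The omission occurs in Eq.(3) and Eq.(4) of [1]. They drop the sampling errors $(P_n-P)(yw)$ and $(P_n-P)w$, and the latter also drops the effect of $\widehat\rho$.

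### 4.2 Asymptotic Normality

Let $\sigma^2=Var(\phi_1)$, with $\phi_i$ from Theorem 1 or Theorem 2 according to $p$.

**Theorem 4.** *For every $p$, $\ \sqrt n(\widehat\Xi-\Xi)\xrightarrow{D}N(0,\sigma^2)$. In particular, if $\sigma>0$, then $\sqrt n(\widehat\Xi-\Xi)/\sigma\xrightarrow{D}N(0,1)$.*

### 4.3 Bounds on the Mean Squared Error

Put $M=2$ if $p>1$, and $M=2(1+c_{max})$ if $p=1$.

**Theorem 5.** *If $L$ is constant, as it may be taken under Assumption C, then*
$$\sqrt{MSE}\le\frac{4\sqrt{Pw^2}}{\gamma\sqrt n}+\Big(\frac{2L}{\gamma}+\frac M\delta\Big)\sqrt{E\|\widehat\eta-\eta^*\|^2}.$$

**Remark.** In this setting $MSE=O(1/n)$ whenever $E\|\widehat\eta-\eta^*\|^2=O(1/n)$. This moment condition is an additional one, because A and B only control $\widehat\eta$ in probability.

## 5 Examples

### 5.1 Copula Families

Assumption C′ covers both families used in the experiments of [1], although their derivatives can be unbounded.

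**Proposition 1.** *Let $0<\rho<1$ and $F(x)\in(0,1)^p$. Then C′ holds for the normal copula, and for the Student's t copula with fixed degrees of freedom, at every positive definite correlation matrix.*

### 5.2 Counterexamples

Take $\rho=\frac12$ and features that are uniform on $[0,1]$. Let $\widehat F_a$ be the kernel CDF estimator of [1], with a kernel supported on $[-1,1]$ and bandwidth $1/(100n^2)$. At $x_a$ it equals the empirical CDF with probability at least $1-1/(50n)$, so Assumption A holds.

**Proposition 2.** *For an integer $m\ge1$, consider the Farlie–Gumbel–Morgenstern-type family*
$$c(v,u;\theta)=1+\theta(2v-1)\sin(2\pi mu_1),\qquad|\theta|<1,\qquad\theta^*=\tfrac34,$$
*which satisfies C. Let $p\ge1$, and let $\widehat\theta$ be any estimator satisfying B.*

*(i) If $x_1=1/(4m)$ and $n=m$, then $|E\widehat\Xi-\Xi|>\frac15$.*

*(ii) If $m=2$ and $x_1=\frac12$, then $\liminf_n n\,MSE\ge\sigma^2=\frac13+\frac{\pi^2}4>\frac73$, whereas the variance in [1, Theorems 4 and 5] is $\frac{\pi^2}4$.*

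By (i), the exact unbiasedness claimed in [1, Theorem 2 and Corollary 1] can fail at any prescribed sample size. In this model, [1, Theorems 6 and 7] would bound $n\,MSE$ by $\frac73$ and $\frac7{12}$ respectively. By (ii), both bounds fail for all large $n$.

**Proposition 3.** *Let $p>1$. There is a model satisfying A and B in which $c$ is smooth on the open cube, $c$ and its first derivatives are bounded at $\theta^*$, and $\widehat\Xi-\Xi$ is not $O_p(n^{-1/2})$.*

## 6 Conclusion

At a fixed query point, copula multi-label learning has a finite-dimensional nuisance parameter. One linearization in that parameter gives the expansion of the estimator, and with it consistency and asymptotic normality. The published expansion is correct for the population version and needs the extra term $\gamma^{-1}P_nD$ for the sample estimator. Unbiasedness holds in general only in the limit.

---

# Supplementary Material

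§A and §B prove the main theorem. The later sections prove its consequences and verify the examples.

## A Proof of Lemma 1

Put $\Delta=\eta_n-\eta^*$ and
$$R_n(y)=\sup\big\{\|\nabla w_\eta(y)-\nabla w(y)\|:\ \eta\in\mathcal N,\ \|\eta-\eta^*\|\le n^{-1/4}\big\}.$$
By C′, $R_n\to0$ pointwise and $R_n\le2L$. Dominated convergence gives $E(QR_n)=PR_n\to0$, so $QR_n=o_p(1)$.

With probability tending to one, $\|\Delta\|\le\min(\delta,n^{-1/4})$. On this event the mean value theorem gives $|w_{\eta_n}-w-\Delta'\nabla w|\le\|\Delta\|R_n$, and hence
$$\big|Q(gw_{\eta_n})-Q(gw)-\Delta'Q(g\nabla w)\big|\le\sup|g|\cdot\|\Delta\|\cdot QR_n=o_p(n^{-1/2}).$$
Finally, $Q(g\nabla w)=P(g\nabla w)+o_p(1)$ by the law of large numbers. □

## B Proof of Theorems 1 and 2

For $p=1$ we have $\gamma=1$ and $P(yw)=\Xi$. Theorem 1 is then Lemma 1 with $g(y)=y$, combined with Eq.(1).

For $p>1$, use Eq.(1) and Lemma 1 with $g=e$ and with $g=1$. With probability tending to one, $P_n\widehat w>0$ and
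$$\widehat\Xi-\Xi=\frac{P_n(e\widehat w)}{P_n\widehat w}=\frac{P_n(ew)+\bar\xi'P(e\nabla w)+o_p(n^{-1/2})}{\gamma+o_p(1)}.$$
The numerator is $O_p(n^{-1/2})$, because $P(ew)=0$ and $P(ew)^2<\infty$. Replacing the denominator by $\gamma$ therefore costs $o_p(n^{-1/2})$. □

## C Proof of Corollary 1 and Theorem 4

The $\phi_i$ are i.i.d., centered and square-integrable. The central limit theorem and Slutsky's lemma give Theorem 4, and hence consistency.

For $p>1$, both $\widehat\Xi$ and $\Xi$ lie in $[-\frac12,\frac32]$. For $p=1$, $|\widehat\Xi|\le\frac32c_{max}$. In both cases $|\widehat\Xi-\Xi|\le M$, so the bias and the MSE tend to $0$ by bounded convergence. □

## D Proof of Theorem 3

We have $\widehat{\mathfrak F}-\mathfrak F=(\widehat\rho-\rho)\tau$ and $\partial_rw=\tau c_1$. The bound $L$ permits differentiation under $P$, so $\nabla\vartheta-\Xi\nabla c_x=P(e\nabla_{(u,\theta)}w)$. By the law of large numbers and $y=e+\Xi$,
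$$\begin{aligned}\gamma T_n&=(\widehat\rho-\rho)P_n(y\,\partial_rw)+\bar\zeta'P(e\nabla_{(u,\theta)}w)\\&=\bar\xi'P(e\nabla w)+\Xi\kappa(\widehat\rho-\rho)+o_p(n^{-1/2}).\end{aligned}\tag{2}$$

(i) Put $\check w=w_{(\rho,\widehat F(x),\widehat\theta)}$, so that the denominator of $\widetilde\Xi$ is $P\check w$. Lemma 1 with $Q=P$ gives
$$\widetilde\Xi-\Xi=\frac{P(e\widehat w)+\Xi\,(P\widehat w-P\check w)}{P\check w}=\frac{\bar\xi'P(e\nabla w)+\Xi\kappa(\widehat\rho-\rho)+o_p(n^{-1/2})}{\gamma+o_p(1)}.$$
By Eq.(2), this is $T_n+o_p(n^{-1/2})$.

(ii) Compare Eq.(2) with Theorem 2, noting that $\widehat\rho=P_nI(y\le\frac12)$ almost surely.

(iii) Since $PD=0$ and $PD^2<\infty$, the central limit theorem reduces the claim to $PD^2>0$. Suppose that $D=0$ almost surely. If $0<\rho<1$, then $y$ has positive density on both sides of $\frac12$. Since $ew$ is continuous, the second term of $D$ cannot jump there, so $\Xi\kappa=0$. If $\rho\in\{0,1\}$, that term vanishes almost surely anyway. In both cases $ew=0$ almost surely. As $y$ has no atoms, $w=0$ almost surely, which contradicts $Pw=\gamma>0$. □

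## E Proof of Theorem 5

Put $\Delta=\widehat\eta-\eta^*$. For $p>1$, the equation $P_n((y-\widehat\Xi)\widehat w)=0$ rearranges to
$$\gamma(\widehat\Xi-\Xi)=P_n(ew)-(\widehat\Xi-\Xi)(P_nw-\gamma)+P_n\big((y-\widehat\Xi)(\widehat w-w)\big).$$
If $\|\Delta\|\le\delta$, then $|\widehat w-w|\le L\|\Delta\|$. Otherwise $|\widehat\Xi-\Xi|\le M\|\Delta\|/\delta$. In either case,
$$|\widehat\Xi-\Xi|\le\frac{|P_n(ew)|+2|P_nw-\gamma|}{\gamma}+\Big(\frac{2L}\gamma+\frac M\delta\Big)\|\Delta\|.$$
For $p=1$, we have $\widehat\Xi-\Xi=(P_n-P)(yw)+P_n(y(\widehat w-w))$. The same inequality follows, with its first fraction replaced by $|(P_n-P)(yw)|$.

Each of $P_n(ew)$, $2(P_nw-\gamma)$ and $(P_n-P)(yw)$ has second moment at most $4Pw^2/n$. Minkowski's inequality completes the proof. □

## F Proof of Proposition 1

Choose $\delta$ so small that, on $\mathcal N$, $(r,u)$ stays in the open cube and the correlation matrix stays positive definite. All constants below are uniform on $\mathcal N$. The conditional distribution formulas for normal and t vectors give
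$$c(v,u;\theta)=c_x(u;\theta)\,\frac{f_1((t-\mu)/s)}{s\,f_0(t)}.$$
Here $t$ is the $v$-quantile of the density $f_0$, and $\mu$, $s>0$ and $c_x>0$ are smooth functions of $(u,\theta)$. Put $\bar v=\min(v,1-v)$, and note that $dt/dv=1/f_0(t)$.

*Normal copula.* Both $f_0$ and $f_1$ are the standard normal density, and $s\le1$. Thus $c=O(\exp(K|t|))$ for a constant $K$, and the first derivatives of $\log c$ in $(t,u,\theta)$ are $O(1+t^2)$. From $\bar v\le\exp(-t^2/2)$ we get $\bar v/f_0(t)=O(1)$ and $(1+t^2)\exp(K|t|)=O(\bar v^{-1/4})$.

*Student's t copula.* Now $f_0$ and $f_1$ are t densities with $\nu$ and $\nu+p$ degrees of freedom. Thus $c$ and $\nabla_{(u,\theta)}\log c$ are bounded, $\partial_t\log c=O(1/(1+|t|))$, and $\bar v/f_0(t)=O(1+|t|)$.

In both cases,
$$c+\|\nabla_{(u,\theta)}c\|+\bar v\,|c_1|=O(\bar v^{-1/4}).$$
At $v=G_r(y)$ we have $\bar v\ge\min(r,1-r)\,\tau(y)$. Therefore $w_\eta+\|\nabla w_\eta\|=O(\tau^{-1/4})$. This bound is square-integrable, because $\tau(y)$ is uniform on $[0,1]$. □

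## G Proof of Proposition 2

Here $2\mathfrak F(y)-1=y-\frac12$ is uniform on $[-1,1]$. Hence $c_x\equiv1$ and $\Xi=\frac12+\frac14\sin(2\pi mx_1)$.

(i) We have $\Xi=\frac34$. With probability at least $\frac{49}{50}$, the number $m\widehat F_1(x_1)$ is an integer, so $\widehat w\equiv1$ and $\widehat\Xi=P_ny$. Moreover, $|\widehat\Xi-P_ny|\le2$ always. Thus $|E\widehat\Xi-\frac12|\le\frac1{25}$, and $|E\widehat\Xi-\Xi|\ge\frac14-\frac1{25}>\frac15$.

(ii) Now $w\equiv1$ and $\Xi=\frac12$. The only nonzero component of $\nabla w$ is $\partial_{u_1}w=3\pi(y-\frac12)$. For every $p$ it follows that
$$\mathfrak W_i=0,\qquad\Psi_i=\pi\big(I(x_1^{(i)}\le\tfrac12)-\tfrac12\big),\qquad\phi_i=(y^{(i)}-\tfrac12)+\Psi_i.$$
The two terms of $\phi_i$ have variances $\frac13$ and $\frac{\pi^2}4$. They are uncorrelated, because $\int_0^{1/2}\sin(4\pi u)\,du=0$. Theorem 4 and Fatou's lemma for convergence in distribution give $\liminf_n n\,MSE\ge\sigma^2$. □

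## H Proof of Proposition 3

Keep the setting of §5.2 and take $x_1=\frac34$. Choose a smooth function $b$ supported in $[\frac12,1]$ with $|b|\le1$, $\int b=0$ and $\beta=\int s\,b(s)\,ds\ne0$. Define the copula densities
$$c(v,u;\theta)=1+(2u_1-1)\,b\big(v|\theta|^{-1/4}\big)\quad(0<|\theta|<1),\qquad c(v,u;0)=1.$$
Near any point with $v>0$ and $\theta=0$, this function is identically 1. It therefore has the stated regularity with $\theta^*=0$. The estimator $\widehat\theta=n^{-2/3}$, for $n\ge2$, satisfies B with $\psi_i=0$.

Put $\epsilon=n^{-1/6}$ and $g_n(y)=(y-\frac12)\,b(\widehat{\mathfrak F}(y)/\epsilon)$. On the event $\widehat\rho>\epsilon$, whose probability tends to one,
$$Pg_n=\frac12\int_0^1(t-1)\,b(\widehat\rho t/\epsilon)\,dt=\frac{\beta\epsilon^2}{2\widehat\rho^{\,2}}.$$
The total variation of $g_n$ is bounded by a constant. By Kolmogorov's theorem, the empirical CDF of the $y^{(i)}$ is uniformly within $O_p(n^{-1/2})$ of $\mathfrak F$. Integration by parts then gives $P_ng_n-Pg_n=O_p(n^{-1/2})$. Since $\Xi=\frac12$,
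$$P_n(e\widehat w)=P_ne+\big(2\widehat F_1(x_1)-1\big)P_ng_n=\beta n^{-1/3}+o_p(n^{-1/3}).$$
Because $P_n\widehat w\le2$, we obtain $|\widehat\Xi-\Xi|\ge|\beta|\,n^{-1/3}/4$ with probability tending to one. □
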